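\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Low-Distortion Permutation-Invariant Embeddings Need\\
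More Than Quasi-Polynomial Dimension in Every Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many features a permutation-invariant embedding of $n$-point clouds needs in order to approximate the Wasserstein distance, when the feature space may carry any norm. For the $1$-Wasserstein distance on the $n\times n$ grid, polynomially many features give an isometry. We prove that the $2$-Wasserstein distance has no such linearization, even approximately. On the same clouds, an embedding of constant or polylogarithmic distortion into any normed space needs dimension at least $\exp(\exp(c\sqrt{\log n}))$, which exceeds every quasi-polynomial. The same holds for every exponent $1<p\le2$. We also treat arbitrary decoders: a polylogarithmic approximation needs $\exp(c\sqrt{\log n})$ bits of communication, so it is out of reach of sketches and streaming algorithms of polylogarithmic size. Finally, we prove a converse for $p=2$. A Euclidean embedding of distortion $K$ can be converted into an embedding of constant distortion into a normed space of dimension $\exp(O(K^2\log^3n))$.
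\end{abstract}

\section{Introduction}

Let the symmetric group $S_n$ permute the rows $\x_1,\dots,\x_n$ of matrices $\X\in\RR^{n\times d}$. The orbits are point clouds, and for $p\ge1$ we compare them by
\[
 \dist_p(\X,\Y):=\min_{\sigma\in S_n}\Big(\sum_{i=1}^n\|\x_i-\y_{\sigma(i)}\|_2^p\Big)^{1/p}.
\]
This is $n^{1/p}$ times the $p$-Wasserstein distance between the empirical measures. We look for a map $f$ into a real normed space $E$ with two properties.
\begin{enumerate}
\item \emph{Small distortion.} There are $C_1,C_2>0$, with $\kappa=C_2/C_1$ small, such that
\begin{equation}\label{eq:bilip}
 C_1\dist_p(\X,\Y)\le\|f(\X)-f(\Y)\|_E\le C_2\dist_p(\X,\Y).
\end{equation}
In particular, $f$ is permutation-invariant and separates orbits.
\item \emph{Small embedding dimension.} The number $M=\dim E$ is at most polynomial in $n$ and $d$.
\end{enumerate}

Such a map would let one search, cluster and learn on point clouds as if they were vectors. Dym, Wellershoff, Tsoukanis, Levy and Balan \cite{DWTLB} estimated both quantities for sorting-based embeddings, with $p=2$ and $E$ Euclidean. They asked what happens for other embeddings and for other norms.

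The freedom to choose the norm on $E$ can be decisive. For $p=1$, clouds in a planar grid embed into neither Hilbert space nor $L_1$ with bounded distortion \cite{NS}. Nevertheless, the histogram of a cloud is an \emph{isometric} embedding into a space of polynomial dimension, equipped with the Kantorovich--Rubinstein norm. Lower bounds for Hilbert space or $L_1$ therefore do not decide whether the quadratic distance also has a good norm. We show that it has none, whatever nonlinear features are used.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, and $\cG_n$ for the set of matrices in $\RR^{n\times2}$ with entries in $\{0,\dots,n\}$. Rows may repeat. All our lower bounds hold on $\cG_n$, and hence on $\RR^{n\times d}$ for every $d\ge2$.

Unless stated otherwise, $p\in(1,2]$ is fixed and $q=p/(p-1)$. The positive constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $p$. We always take $n$ sufficiently large in terms of $p$. The indicator of an event $J$ is $\one_J$.

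\subsection{Preliminaries and Roadmap}

The embedding $\beta_{\mathbf A}$ of \cite{BHS} sorts each column of $\X\mathbf A$. We recall what \cite{DWTLB} proves about it.

\begin{theorem}[\cite{DWTLB}]
Let $p=2$ and $d\ge2$. Every $\beta_{\mathbf A}$ has Euclidean distortion $\Omega(\sqrt n)$. For a suitable $\mathbf A$, a linear image of $\beta_{\mathbf A}$ has distortion $O(n^2)$ and dimension $O(nd\log(nd))$.
\end{theorem}

Obstructions that apply to all embeddings have mostly come from the following result.

\begin{theorem}[{\cite[Theorem~1]{ANN}}]\label{thm:ANN}
For $p>1$ and every finite metric space $(Z,d_Z)$, the space $(Z,d_Z^{1/p})$ embeds into the $p$-Wasserstein space over $\RR^3$ with distortion arbitrarily close to one.
\end{theorem}

Its proof uses at most $n$ clouds of $n$ points. Any such family embeds isometrically into $\ell_\infty^n$, so a superpolynomial dimension bound requires a different family.

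In Section~\ref{sec:family} we construct exponentially many clouds that behave like an electrical network with movable switches. Sending many points from one end of the network to the other is expensive for every position of the switches. In Section~\ref{sec:walk} we define a random walk made of cheap moves. We prove that it has a large spectral gap on all functions that oscillate along the expensive direction. In Section~\ref{sec:dimension} we run the walk for a time proportional to $\log M$. The resulting exponential decay overcomes the factor $\sqrt M$ between an arbitrary norm and a Euclidean one.

\subsection{Main Results}

Our results are the following; see also Table~\ref{tab}.
\begin{enumerate}
\item If $(\cG_n,\dist_p)$ embeds with distortion $\kappa$ into any normed space of dimension $M$, then
\[
 \kappa^{p+q}\log(2M)\ge\exp\big(c\sqrt{\log n}\big)
\]
(Theorem~\ref{thm:norm}). Constant or polylogarithmic distortion thus needs $M\ge\exp(\exp(c\sqrt{\log n}))$, after decreasing $c$.
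\item If two parties approximate $\dist_p$ on $\cG_n$ within a factor $\kappa$ by exchanging $b$ bits or qubits, then $\kappa^pb\ge\exp(c\sqrt{\log n})$ (Theorem~\ref{thm:decoder} and Corollary~\ref{cor:comm}). This covers sketches with arbitrary decoders and multi-pass streaming algorithms.
\item For $p=2$, let $K_n$ be the least distortion of $\cG_n$ in Hilbert space. Let $M_n$ be the least dimension of a normed space that admits distortion $C$, for a suitable absolute constant $C$. Then
\begin{equation}\label{eq:sandwich}
 \exp\big(c\sqrt{\log n}\big)\le\log M_n\lesssim K_n^2\log^3n
\end{equation}
(Theorems~\ref{thm:norm} and \ref{thm:converse}). We do not determine the order of $M_n$.
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}\hline
 & Dimension, best norm & Bits, best decoder\\\hline
$p=1$ & $\le(n+1)^2$ & $\le(\log n)^{O(1)}$ (see \cite{Indyk})\\\hline
$1<p\le2$ & $\ge\exp(e^{c\sqrt{\log n}})$ (Thm.~\ref{thm:norm}) & $\ge e^{c\sqrt{\log n}}$ (Cor.~\ref{cor:comm})\\\hline
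\end{tabular}
\caption{Resources needed to approximate $\dist_p$ on $\cG_n$ within a factor $\log^2n$. The lower bounds hold for every fixed power of $\log n$.}
\label{tab}
\end{table}

\subsection{Related work}

\paragraph{Wasserstein distance}
Theorem~\ref{thm:ANN} implies that the Euclidean distortion of point clouds is unbounded for $d\ge3$ \cite[Proposition~30]{BDMQV}. It also excludes sketches of constant size and constant accuracy in $\RR^3$ \cite{ANNsketch}. Austin and Naor showed that the planar $2$-Wasserstein space has no bi-Lipschitz embedding into $L_1$; see \cite[Remark~8]{ANN}. For $p=1$, see \cite{NS,GORY} for the $L_1$-distortion and \cite{AKR} for sketching. Bi-H\"older embeddings under moment bounds are studied in \cite{LM}. We take from \cite{ANN} the use of a dense chain of points as a cheap conductor. The dimension lower bounds for point clouds that we know from the literature, such as \cite{Amir,SNS}, concern injectivity or universality and are at most linear in $nd$.

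\paragraph{Further Related Work: Spectral Gaps and General Norms}
Dimension bounds valid for all norms were obtained by counting in \cite{Matousek}, and from spectral gaps by Naor \cite{Naor}. We follow the spectral approach, with a gap that holds only on a subspace of functions, as for the relative expanders of \cite{AT}. Fourier analysis was applied to quotient metrics by Khot and Naor \cite{KN}. The lower bounds for edit distance in \cite{OpenAI} suggested looking for a recursion with a multiplicative gain at each level. Lemma~\ref{lem:drift} is the Markov type argument of Ball \cite{Ball}, lifted to a quotient as in Zolotov \cite{Zolotov}. The proof of Theorem~\ref{thm:decoder} follows the pattern of Razborov's polynomial method \cite{Razborov}.

\section{A Family of Planar Point Clouds}\label{sec:family}

\subsection{Construction}

Put $\ell=\lceil3q\rceil+1$. For an integer $k$, define
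\begin{gather*}
 W=\ell^k,\qquad B=W^2,\qquad \Lambda=B^{\lceil2q\rceil+5},\qquad m=\Lambda^2,\\
 H=\Lambda^{4k},\qquad h_j=H\Lambda^{-j}\ \ (j\in[k]),\qquad T=H^2,\qquad Q=H^{\lceil8q\rceil}.
\end{gather*}
Let $k$ be the largest integer with $Q^2\le n$. Since $\log Q\asymp k^2$, we have $k\asymp\sqrt{\log n}$. We shall use
\begin{equation}\label{eq:par}
 W^p\le B,\qquad B^5/\Lambda\le B^{-2q},\qquad \rho:=\Big(\frac{\ell}{\ell-1}\Big)^k\le e^{k/(3q)}.
\end{equation}

For $0\le j\le k$, a \emph{cell of level $j$} is a rectangle
\[
 \big[x\ell^{k-j},(x+1)\ell^{k-j}\big]\times\big[Wym^{k-j},\,W((y+1)m^{k-j}-1)\big]
\]
with integers $0\le x<\ell^j$ and $0\le y<m^j$. The cell $w_0$ of level $0$ is the \emph{root}. The cells of level $k$ are horizontal unit segments, called \emph{leaves}. They form $m^k$ horizontal \emph{lines} of length $W$, spaced $W$ apart. The cells of level $j$ inside a cell of level $j-1$ form $m$ horizontal strings of $\ell$ adjacent cells. These strings are the \emph{channels of level $j$}.

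Any two vertical sides of cells are nested or disjoint. The maximal ones are called \emph{plates}; some are single points. The left side of the root is the \emph{ground plate}, and $\cP$ is the set of all other plates. For a cell $w$, let $\bb_w\in\ZZ^\cP$ have entry $+1$ at the plate containing the right side of $w$, entry $-1$ at the plate containing its left side, and zeros elsewhere. An entry at the ground plate is omitted. If $w^1,\dots,w^\ell$ form a channel of $w$, then
\begin{equation}\label{eq:series}
 \bb_w=\bb_{w^1}+\dots+\bb_{w^\ell}.
\end{equation}

A \emph{state} $s$ assigns a number $s(e)\in[\ell]$ to every channel $e$. We call the $s(e)$-th cell of $e$ \emph{bridged}, and its bottom edge a \emph{bridge}. Let $\cS$ be the set of states. For $s\in\cS$ and $\ba\in\{0,\dots,Q-1\}^\cP$, the cloud $\X(s,\ba)$ consists of the following points, listed in any fixed order.
\begin{itemize}
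\item On each plate there is a \emph{mesh}, with one point at every height in $Q^{-1}\ZZ$.
\item Each bridge of level $j$ is divided into $h_j$ equal intervals, with one point at the right end of each.
\item At the bottom of each plate $P\in\cP$ there is a \emph{pile} of $Q+a_P$ points.
\item The rest of the $n$ points form a pile at the bottom of the ground plate.
\end{itemize}
The first three items use at most $3HQ$ points, so the ground pile has at least $Q$ points. The root has diameter at most $H$ and all coordinates lie in $Q^{-1}\ZZ$. Hence $Q\,\X(s,\ba)\in\cG_n$. We suppress the factor $Q$, which does not affect ratios of distances.

Any two of these clouds differ in the positions of at most $HQ$ points. The family therefore has diameter at most $\Delta:=H^2Q^{1/p}$, and
\begin{equation}\label{eq:Delta}
 \Delta H^6/Q\le1,\qquad\log\Delta\lesssim k^2.
\end{equation}

\subsection{Distance Estimates}

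The \emph{cost} of changing one cloud into another is the $p$-th power of their distance.

\begin{lemma}\label{lem:cost}
Let $t,u$ be integers with $|t|\le T$ and $1\le u\le H$. The following bounds hold whenever $\ba$ lies in $\{0,\dots,Q-1\}^\cP$ before and after the change.
\begin{enumerate}
\item Changing $s$ in one channel of level $j$ costs at most $Bh_j$.
\item Adding $t\bb_w$ to $\ba$, for a cell $w$ of level $j$, costs at most $4|t|\ell^{p(k-j)}$.
\item Adding $t\sum_{w\in\cD}\bb_w$ to $\ba$, for a set $\cD$ of at most $m^k$ bridged cells of level $j$, costs at most $4B|\cD||t|^ph_j^{1-p}$.
\item Adding $u\bb_{w_0}$ to $\ba$ costs at least $(\ell-1)^ku$ and at most $4\ell^ku$.
\end{enumerate}
\end{lemma}

\begin{proof}
For item 1, translate the $h_j$ points of the bridge by at most $W$.

For the other upper bounds we may assume that $t\ge1$ and $\cD\ne\emptyset$. In item 4, put $t=u$ and write $\bb_{w_0}$ as the sum of $\bb_w$ over the $\ell^k$ leaves of one line. In each case we must then send $t$ points across each of at most $m^k$ cells. We first bring these points from the piles to the lower left corners of the cells. Next we take them to the lower right corners, and finally to the receiving piles. The piles are large enough because $Tm^k\le Q$.

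One point can be transferred between two mesh positions of a plate by shifting the points in between by one mesh step. This moves the cloud a distance of at most $(HQ^{1-p})^{1/p}\le H^{-7}$. The first and last stages need at most $H^3$ transfers, so they contribute at most $1/H$ to the distance.

In the middle stage of items 2 and 4, the points jump directly, at costs $t\ell^{p(k-j)}$ and $u\ell^k$ respectively. In item 3, we send one point across all the bridges at once by shifting each bridge by one step. This costs at most $|\cD|h_j(W/h_j)^p$. Doing so $t$ times costs at most $t^p$ times as much, by the triangle inequality. In each case our bound for the distance covered in the middle stage is at least $1/H$. The other stages therefore increase the bound on the cost by a factor of at most $2^p\le4$.

It remains to prove the lower bound. Call a leaf \emph{open} if it is not contained in any bridged cell. For a point $\z$ on a line, let $\psi(\z)$ be the length of the part of that line which is covered by open leaves and lies to the left of $\z$. Then $\psi$ is $1$-Lipschitz along each line, and it equals a constant integer on each bridge.

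Consider a cell of level $j$. If it is contained in a bridged cell, it has no open leaves. Otherwise, downward induction on $j$ shows that every line through it has exactly $(\ell-1)^{k-j}$ open leaves in it. A plate is a side of a cell of some level $j$, and all lines that meet the plate pass through the same cells of level $j$. Hence $\psi$ extends to a constant integer on each plate. It is $0$ on the left side of the root and $(\ell-1)^k$ on the right side.

Let $\z,\z'$ each lie on a plate or a bridge. If one line meets both of these pieces, then $|\psi(\z)-\psi(\z')|$ is at most the horizontal distance between $\z$ and $\z'$. If no line does, their vertical distance is at least $W\ge|\psi(\z)-\psi(\z')|$. Since the values are integers,
\[
 |\psi(\z)-\psi(\z')|\le|\psi(\z)-\psi(\z')|^p\le\|\z-\z'\|_2^p.
\]
The change in item 4 increases the sum of $\psi$ over the cloud by $(\ell-1)^ku$. Summing the last inequality over an optimal matching completes the proof.
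\end{proof}

\section{A Relative Spectral Gap}\label{sec:walk}

\subsection{A Random Walk with Small Displacement}

Give $\Omega=\cS\times(\ZZ/Q\ZZ)^\cP$ the uniform probability measure. For $\omega\in\Omega$, define $\X(\omega)$ using representatives in $\{0,\dots,Q-1\}$.

A state $s$ and a sequence $\bc\in[m]^k$ determine cells $w_0\supset w_1\supset\dots\supset w_k$ as follows. Let $e_j$ be the $c_j$-th channel of $w_{j-1}$, let $w_{j,1},\dots,w_{j,\ell}$ be its cells, and let $w_j=w_{j,s(e_j)}$ be the bridged one. Note that $e_j$ depends on $s$ only through channels of level less than $j$. For $0\le i\le j$, let $\cD_{i,j}$ be the set of the $m^{j-i}$ values that $w_j$ takes as $c_{i+1},\dots,c_j$ vary.

We define a continuous-time Markov chain on $\Omega$. It makes the following moves for every $j\in[k]$, using a fresh uniform $\bc$ for each move.
\begin{enumerate}
\item \emph{Switching.} At rate $(Bh_j)^{-1}$, resample $s(e_j)$ uniformly.
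\item \emph{Crossing.} For each $\nu\in[\ell]$ and $1\le|t|\le T$, at rate $\ell^{-p(k-j)}t^{-2}$, add $t\bb_{w_{j,\nu}}$ to $\ba$.
\item \emph{Sliding.} For each $0\le i\le j$ and $1\le|t|\le T$, at rate $h_j^{p-1}B^{-1}m^{i-j}|t|^{-p-1}$, add $t\sum_{w\in\cD_{i,j}}\bb_w$ to $\ba$.
\end{enumerate}
Each move has the same rate as its reverse. The transition operators are therefore $e^{-\theta\cL}$, $\theta\ge0$, with $\cL$ symmetric and positive semidefinite. Let $(\omega_\theta)$ be the chain started from the uniform measure.

\begin{lemma}\label{lem:drift}
If $1\le\theta\le H^2$, then $\EE\dist_p(\X(\omega_0),\X(\omega_\theta))\lesssim(k^4\theta)^{1/p}$.
\end{lemma}

\begin{proof}
Say that a move \emph{wraps} if it takes the representative of $\ba$ out of $\{0,\dots,Q-1\}^\cP$. The total rate of moves is at most $H$, and each increment has $\ell_1$-norm at most $H^3$. By stationarity, some move wraps before time $\theta$ with probability at most $H^6/Q$. By \eqref{eq:Delta}, suppressing all wrapping moves changes the expected distance by at most $1$. The modified chain is still symmetric. By Lemma~\ref{lem:cost}, at each $\omega$ the sum of rate times cost over its moves is $O(k^2\log T)=O(k^4)$.

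For $\omega\ne\omega'$, choose a permutation matrix $\Pi_{\omega\omega'}$ such that the rows of $\X(\omega)$ and $\Pi_{\omega\omega'}\X(\omega')$ are optimally matched, with $\Pi_{\omega'\omega}=\Pi_{\omega\omega'}^{-1}$. Lift the modified chain to $\Omega\times S_n$ by the transitions $(\omega,\Pi)\to(\omega',\Pi\Pi_{\omega\omega'})$, and start it uniformly. The lift is symmetric; write its transition operators as $e^{-\theta\cL'}$.

By Schoenberg's theorem, $\sum_i\|\x_i-\y_i\|_2^p=\|\Psi(\X)-\Psi(\Y)\|^2$ for a map $\Psi$ from $\RR^{n\times2}$ to a Hilbert space. Put $G(\omega,\Pi)=\Psi(\Pi\X(\omega))$. Each move changes $G$ by a vector whose squared norm is the cost of the move. The expected cost between times $0$ and $\theta$ is at most
\[
 \EE\|G_\theta-G_0\|^2=2\langle G,(I-e^{-\theta\cL'})G\rangle\le2\theta\langle G,\cL'G\rangle\lesssim k^4\theta.
\]
Jensen's inequality gives the claim.
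\end{proof}

\subsection{The Gap}

The operator $\cL$ commutes with translations of $\ba$. For each frequency $\phi\in(2\pi Q^{-1}\ZZ/2\pi\ZZ)^\cP$, it therefore preserves the space $L^2_\phi$ of functions of the form $g(s)e^{\ii\langle\phi,\ba\rangle}$. These spaces decompose $L^2(\Omega)$ orthogonally. Write $\{x\}$ for the representative of $x$ modulo $2\pi$ in $(-\pi,\pi]$. We call $V(w)=\{\langle\phi,\bb_w\rangle\}$ the \emph{voltage} across $w$.

\begin{theorem}\label{thm:gap}
If $|V(w_0)|\ge1/(4H)$, then every eigenvalue of $\cL$ on $L^2_\phi$ is at least
\[
 \gamma:=c\,(2/\ell)^k/H.
\]
\end{theorem}

The factor $2^k$ has the following origin. For a function of low energy, sliding forces the voltages across bridged cells to average to almost zero. Switching forces the bridge to be placed almost uniformly, except in rare channels with large voltages. Outside those channels, the bridged cell inherits on average a fraction $1/\ell$ of its parent's voltage. The rare channels must cancel this contribution, and so they double it in absolute value.

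\begin{proof}
On $L^2_\phi$, the operator $\cL$ acts on $g$ by a real symmetric matrix. Let $g$ be real with $\EE g^2=1$, and let $\cE$ be the value of the quadratic form at $g$. Let $s$ and $\bc$ be independent and uniform, and let $s^{(j)}$ be obtained by resampling $s(e_j)$. Write $\EE_g$ and $\PP_g$ for expectation and probability with the weight $g(s)^2$. Then
\[
 \cE=\sum_{j=1}^k\frac{\EE\big(g(s)-g(s^{(j)})\big)^2}{2Bh_j}
 +\sum\text{rate}\cdot\EE_g\big(1-\cos\langle\phi,\text{increment}\rangle\big),
\]
where the second sum runs over the crossing and sliding moves. We may assume $\cE\le1/H$, since otherwise we are done.

For $|x|\le\pi$ and $\alpha\in[1,2]$,
\[
 |x|^\alpha\lesssim\sum_{t=1}^T\frac{1-\cos tx}{t^{1+\alpha}}+T^{-\alpha}.
\]
This is clear if $|x|\le\pi/T$. Otherwise, sum the bound $1-\cos tx\ge2t^2x^2/\pi^2$ over $t\le\pi/|x|$. Put $v(w)=HV(w)$, $v_j=v(w_j)$ and $\Sigma_{i,j}=\sum_{w\in\cD_{i,j}}V(w)$. All terms of $\cE$ are nonnegative, so for $j\in[k]$ we obtain
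\begin{align}
 \EE\big(g(s)-g(s^{(j)})\big)^2&\lesssim B\Lambda^{-j},\label{eq:E1}\\
 \EE_g|v(w_{j,\nu})|&\lesssim\ell^{p(k-j)}H\cE+H^{-1}\lesssim B,\label{eq:E2}\\
 \EE_g|H\{\Sigma_{i,j}\}|^p&\lesssim Bm^{j-i}\Lambda^{j(p-1)}.\label{eq:E3}
\end{align}
The case $i=j$ of \eqref{eq:E3} reads
\begin{equation}\label{eq:E4}
 \EE_g|v_j|^p\lesssim B\Lambda^{j(p-1)}.
\end{equation}

For $j\in[k]$, let $J_j$ be the event that $\max_\nu|v(w_{j,\nu})|>\Lambda^jB^{-4}$. Let $J_0$ be the sure event. By \eqref{eq:E2} and Markov's inequality,
\begin{equation}\label{eq:rare}
 \PP_g(J_j)\lesssim B^5\Lambda^{-j},\qquad0\le j\le k.
\end{equation}
Define $\varepsilon_0=\operatorname{sign}v_0$, and let $\varepsilon_j=-\varepsilon_{j-1}$ on $J_j$ and $\varepsilon_j=\varepsilon_{j-1}$ otherwise. The numbers $\mu_j=\EE_g[\varepsilon_jv_j]$ satisfy $\mu_0=|v_0|\ge1/4$ and
\begin{equation}\label{eq:mu}
 \mu_j=2\,\EE_g[\varepsilon_{j-1}\one_{J_j^c}v_j]-\EE_g[\varepsilon_{j-1}v_j].
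\end{equation}
We estimate the right-hand side in three steps.

\emph{Step 1: the last term is $O(k/B)$.} Fix $0\le i<j$ and put $N=m^{j-i}$. Given $s,c_1,\dots,c_i$, the cell $w_j$ is uniform on $\cD_{i,j}$, so $v_j$ has conditional mean $H\Sigma_{i,j}/N$. In particular, $\EE_g|\Sigma_{i,j}|^p\le(N/H)^p\,\EE_g|v_j|^p$. Every real $x$ satisfies $|x|\le|\{x\}|+|x|^p$. H\"older's inequality, \eqref{eq:E3} and \eqref{eq:E4} therefore give
\[
 \frac HN\,\EE_g\big[\one_{J_i}|\Sigma_{i,j}|\big]
 \lesssim B\Big(\frac{\PP_g(J_i)\Lambda^j}{N}\Big)^{1/q}+B\Big(\frac{N\Lambda^j}{H}\Big)^{p-1}.
\]
By \eqref{eq:rare} and $m=\Lambda^2$, the first bracket is $O(B^5\Lambda^{i-j})$. The second bracket is at most $\Lambda^{-k}$. Both are $O(B^{-2q})$ by \eqref{eq:par}, so the right-hand side is $O(1/B)$.

Now write $\varepsilon_{j-1}=\sum_{i=0}^{j-1}(\varepsilon_i-\varepsilon_{i-1})$, with $\varepsilon_{-1}=0$. The $i$-th summand is a function of $s,c_1,\dots,c_i$, and its absolute value is at most $2\cdot\one_{J_i}$. Applying the preceding estimate to each summand gives $|\EE_g[\varepsilon_{j-1}v_j]|\lesssim k/B$.

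\emph{Step 2: small voltages are shared evenly.} Put $Z_\nu=\varepsilon_{j-1}\one_{J_j^c}v(w_{j,\nu})$ and $s'=s^{(j)}$. Replacing $s$ by $s'$ changes neither $e_j$ nor any $Z_\nu$, and the pair $(s,s')$ is exchangeable given $\bc$. Outside $J_j$ we have $\sum_\nu|V(w_{j,\nu})|<\pi$, so \eqref{eq:series} gives $\sum_\nu v(w_{j,\nu})=v_{j-1}$ as real numbers. Hence
\begin{align*}
 \EE[g(s')^2Z_{s'(e_j)}]&=\EE_g[\varepsilon_{j-1}\one_{J_j^c}v_j],\\
 \EE[g(s)^2Z_{s'(e_j)}]&=\ell^{-1}\EE_g[\varepsilon_{j-1}\one_{J_j^c}v_{j-1}].
\end{align*}
By the definition of $J_j$ and \eqref{eq:E2}, we have $\EE_g\max_\nu Z_\nu^2\lesssim\Lambda^jB^{-3}$. By Cauchy--Schwarz and \eqref{eq:E1}, the two displayed quantities differ by at most
\[
 2\big(\EE(g(s)-g(s'))^2\big)^{1/2}\big(\EE_g\max_\nu Z_\nu^2\big)^{1/2}\lesssim1/B.
\]

\emph{Step 3: removing the indicator.} For $j\ge2$, H\"older's inequality, \eqref{eq:E4} and \eqref{eq:rare} give
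\[
 \EE_g[\one_{J_j}|v_{j-1}|]\lesssim B\,(B^5/\Lambda)^{1/q}\le1/B.
\]
For $j=1$, the left-hand side is $|v_0|\PP_g(J_1)\lesssim|v_0|/B$.

Inserting the three steps into \eqref{eq:mu}, we find $\mu_j=(2/\ell)\mu_{j-1}+O(k|v_0|/B)$. Since $B=\ell^{2k}$ and $k$ is large, it follows that $\mu_k\ge\frac18(2/\ell)^k$. On the other hand, \eqref{eq:E2} with $j=k$ gives
\[
 \mu_k\le\sum_\nu\EE_g|v(w_{k,\nu})|\lesssim H\cE+H^{-1}.
\]
The term $H^{-1}$ is negligible, so $\cE\gtrsim(2/\ell)^k/H$.
\end{proof}

\subsection{Separating Low and High Frequencies}

Define the shift $\tau$ by $\tau F(s,\ba)=F(s,\ba+\bb_{w_0})$. It acts on $L^2_\phi$ as multiplication by $e^{\ii V(w_0)}$. The frequencies not covered by Theorem~\ref{thm:gap} vary slowly under $\tau$, and we handle them with a form of Bernstein's inequality.

\begin{lemma}\label{lem:split}
There is an absolute constant $C_0\ge1$ with the following property. For every $u\in[H]$ there are real numbers $(\alpha_t)_{t\in\ZZ}$, with $\sum_t|\alpha_t|\le C_0u/H$, such that the operator
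\[
 R=(\tau^u-I)-\sum_t\alpha_t\tau^t(\tau^H-I)
\]
satisfies $\|Re^{-\theta\cL}\|_{L^2\to L^2}\le2e^{-\gamma\theta}$ for all $\theta\ge0$.
\end{lemma}

\begin{proof}
Put $A_u(x)=u^{-1}\sum_{t=0}^{u-1}e^{\ii tx}$. Let $\chi$ be the even function on $[-\pi,\pi]$ that is $1$ for $|x|\le1/(4H)$, is $0$ for $|x|\ge1/(2H)$, and is linear in between. On its support, $|A_H-1|\le1/4$. Thus $\eta=\chi A_u/A_H$ is bounded by $4/3$, is $O(H)$-Lipschitz, and is supported on an interval of length $1/H$. Its Fourier coefficients $\eta_t$ are real because $\eta(-x)=\overline{\eta(x)}$. Parseval's identity gives $\sum_t(1+t^2/H^2)\eta_t^2\lesssim1/H$, and Cauchy--Schwarz then gives $\sum_t|\eta_t|\lesssim1$.

Set $\alpha_t=u\eta_t/H$. Since $e^{\ii ux}-1=u(e^{\ii x}-1)A_u(x)$, the operator $R$ acts on $L^2_\phi$ as multiplication by $(1-\chi(x))(e^{\ii ux}-1)$, where $x=V(w_0)$. This multiplier is at most $2$ in absolute value, and it vanishes unless Theorem~\ref{thm:gap} applies.
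\end{proof}

Applied to each coordinate, the same norm bound holds for functions with values in a Hilbert space.

\section{Estimating Embedding Dimensions}\label{sec:dimension}

\subsection{A Lower Bound for Every Norm}

We can now prove the main result.

\begin{theorem}\label{thm:norm}
Let $1<p\le2$ and let $n$ be sufficiently large. Let $E$ be a real normed space of dimension $M$, and let $f:\cG_n\to E$ satisfy \eqref{eq:bilip} with $\kappa=C_2/C_1$. Then
\[
 \kappa^{p+q}\log(2M)\ge\exp\big(c\sqrt{\log n}\big).
\]
\end{theorem}

\begin{proof}
We show that the left-hand side is at least $e^{k/3}$. We may therefore assume that $\kappa\le2^k$ and $\log(2M)\le2^k$. Normalize $C_1=1$ and put $F(\omega)=f(\X(\omega))$. After a translation of $f$, we have $\|F(\omega)\|_E\le\kappa\Delta$ for all $\omega$. Write $\|G\|_1=\EE\|G(\omega)\|_E$ for functions $G:\Omega\to E$. Choose
\[
 u=\big\lceil c_1H\kappa^{-q}\rho^{-q/p}\big\rceil,\qquad\theta=\gamma^{-1}\log(2M\Delta),
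\]
where $c_1>0$ is a small constant. The number inside the ceiling lies in $[1,H]$, and $1\le\theta\le H^2$. With the notation of Lemma~\ref{lem:split},
\begin{equation}\label{eq:decomp}
 (\tau^u-I)F=\sum_t\alpha_t\tau^t(\tau^H-I)F+R(F-e^{-\theta\cL}F)+Re^{-\theta\cL}F.
\end{equation}

A shift by at most $H$ wraps with probability at most $H/Q$. Item 4 of Lemma~\ref{lem:cost} and \eqref{eq:Delta} therefore give
\[
 \|(\tau^u-I)F\|_1\ge\tfrac12\big((\ell-1)^ku\big)^{1/p},\qquad
 \|(\tau^H-I)F\|_1\lesssim\kappa(\ell^kH)^{1/p}.
\]
The norm of the first term on the right of \eqref{eq:decomp}, divided by the norm of the left-hand side, is thus $O(\kappa\rho^{1/p}(u/H)^{1/q})=O(c_1^{1/q})$. We fix $c_1$ so that this ratio is at most $1/2$.

The operator $R$ is a combination of shifts whose coefficients have absolute sum $O(1)$. By Jensen's inequality and Lemma~\ref{lem:drift},
\[
 \|R(F-e^{-\theta\cL}F)\|_1\lesssim\EE\|F(\omega_0)-F(\omega_\theta)\|_E\lesssim\kappa(k^4\theta)^{1/p}.
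\]

By John's theorem, there is a Euclidean norm $|\cdot|$ on $E$ with $\|\cdot\|_E\le|\cdot|\le\sqrt M\,\|\cdot\|_E$. Applying Lemma~\ref{lem:split} in this norm gives
\[
 \|Re^{-\theta\cL}F\|_1\le2e^{-\gamma\theta}\sqrt M\,\kappa\Delta\le\kappa.
\]

Together, these estimates show that
\[
 (\ell-1)^ku\lesssim\kappa^pk^4\theta\lesssim\kappa^pk^6H(\ell/2)^k\log(2M).
\]
We substitute the value of $u$ and use $1+q/p=q$ and \eqref{eq:par} to obtain
\[
 \kappa^{p+q}\log(2M)\gtrsim k^{-6}2^k\rho^{-q}\ge k^{-6}\big(2e^{-1/3}\big)^k.
\]
Since $2e^{-1/3}>e^{1/3}$ and $k\asymp\sqrt{\log n}$, the theorem follows.
\end{proof}

\subsection{A Lower Bound for Every Decoder}

One may also give up the norm and compare two short summaries by an arbitrary procedure. We state the bound in a form that covers several models of computation.

\begin{theorem}\label{thm:decoder}
Let $1<p\le2$, let $n$ be sufficiently large, and let $\kappa\ge1$. There is a threshold $r>0$ with the following property. Let $f_1,f_2$ map $\cG_n$ to vectors of norm at most $2^b$ in a real Hilbert space, where $b\ge1$. Suppose that $A(\X,\Y)=\langle f_1(\X),f_2(\Y)\rangle$ always lies in $[0,1]$, is at least $2/3$ when $\dist_p(\X,\Y)\le r$, and is at most $1/3$ when $\dist_p(\X,\Y)>\kappa r$. Then
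\[
 \kappa^pb\ge\exp\big(c\sqrt{\log n}\big).
\]
\end{theorem}

\begin{proof}
We may assume that $b\le2^k$. Put
\[
 u=\Big\lfloor\frac H{20C_0}\Big\rfloor,\qquad r=\frac{((\ell-1)^ku)^{1/p}}{3\kappa},\qquad\theta=\gamma^{-1}\log(40\cdot4^b).
\]
Then $1\le\theta\le H^2$. Let $F_i(\omega)=f_i(\X(\omega))$, and for $t\in\ZZ$ define
\[
 a(t)=\EE A\big(\X(\omega_0),\X(\omega_\theta+t\bb_{w_0})\big)=\langle F_1,\tau^te^{-\theta\cL}F_2\rangle\in[0,1].
\]
By Lemma~\ref{lem:split},
\[
 |a(u)-a(0)|\le C_0u/H+2\cdot4^be^{-\gamma\theta}\le1/10.
\]

Suppose that $\EE\dist_p(\X(\omega_0),\X(\omega_\theta))\le r/20$. Then this distance is at most $r$ with probability at least $0.95$, so $a(0)>0.6$. With probability at least $0.94$, it is at most $r$ and the shift of $\omega_\theta$ by $u\bb_{w_0}$ does not wrap. In that case Lemma~\ref{lem:cost} puts the shifted cloud at distance at least $3\kappa r-r>\kappa r$ from $\X(\omega_0)$. Hence $a(u)<0.4$, which is a contradiction.

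Lemma~\ref{lem:drift} now gives $r^p\lesssim k^4\theta$. Substituting the values of $r$ and $\theta$, we obtain $\kappa^pb\gtrsim k^{-4}2^k/\rho$, and the theorem follows.
\end{proof}

\begin{corollary}\label{cor:comm}
Let $1<p\le2$. Suppose that one party holds $\X\in\cG_n$ and another holds $\Y\in\cG_n$. A protocol that approximates $\dist_p(\X,\Y)$ within a factor $\kappa$, with probability at least $2/3$ on every input, must exchange $\Omega(\kappa^{-p}\exp(c\sqrt{\log n}))$ bits. This holds with shared randomness and any number of rounds, and also for qubits with shared entanglement. The same bound applies to the size of a sketch, and to the product of space and number of passes of a streaming algorithm.
\end{corollary}

\begin{proof}
By comparing the estimate with a threshold, the parties distinguish distances at most $r$ from distances above $\kappa r$. Let them announce the answer, using $b$ bits in total. For fixed coins, the accepted inputs form a disjoint union of at most $2^b$ combinatorial rectangles. Averaging over the coins expresses the acceptance probability as an inner product of vectors of norm at most $2^{b/2}$. For protocols with $b$ qubits and shared entanglement, such a representation holds with norms $2^{O(b)}$ \cite{LS}. Theorem~\ref{thm:decoder} applies in both cases.

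A sketch gives a protocol with one message. A streaming algorithm gives a protocol in which each party processes its own points and then passes on the contents of the memory.
\end{proof}

\subsection{An Upper Bound from the Euclidean Distortion}

Finally, we show that a general norm can remove the distortion of a Euclidean embedding, at a price exponential in its square. Thus no lower bound on $\log M_n$ can exceed $K_n^2$ by more than logarithmic factors. In this subsection $p=2$ and $\dist=\dist_2$.

\begin{theorem}\label{thm:converse}
Suppose that $(\cG_n,\dist)$ embeds into a Hilbert space with distortion $K$. Then it embeds with distortion $O(1)$ into a normed space of dimension $\exp(O(K^2\log^3n))$.
\end{theorem}

\begin{proof}
Let $\Phi$ be the embedding, scaled so that $\dist(\X,\Y)/K\le\|\Phi(\X)-\Phi(\Y)\|\le\dist(\X,\Y)$. Squared distances in $\cG_n$ are integers not exceeding $n^4$. In particular, changing an invariant function by at most $\delta$ at every orbit changes its Lipschitz constant by at most $2\delta$.

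For each pair $\X,\Y$ at distance $r>0$, we construct an $O(1)$-Lipschitz function $f_{\X,\Y}$ with $f_{\X,\Y}(\Y)-f_{\X,\Y}(\X)\gtrsim r$. All these functions will lie in one vector space of the stated dimension. The map $\Z\mapsto(f_{\X,\Y}(\Z))_{\X,\Y}$ into $\ell_\infty$ then has distortion $O(1)$, and its image spans a subspace of at most that dimension.

\emph{Step 1: a separating function.} Order the rows of $\X$ and $\Y$ optimally. By cyclical monotonicity, there is a convex function $\varphi$ on $\RR^2$ with $\y_i\in\partial\varphi(\x_i)$ for all $i$. Put
\[
 U(\z)=\min_{\x}\big\{\varphi(\x)+\tfrac12\|2\z-\x\|_2^2\big\}-\|\z\|_2^2.
\]
Then $\nabla U(\z)=(I-2\operatorname{prox}_\varphi)(2\z)$. This gradient is $2$-Lipschitz, and it equals $\y_i-\x_i$ at $(\x_i+\y_i)/2$. Define
\[
 \xi(\Z)=r^{-2}\sum_i\big(U(\z_i)-U(\x_i)\big),\qquad\zeta(\Z)=r^{-2}\sum_i\|\nabla U(\z_i)\|_2^2.
\]
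These properties of $\nabla U$ give $\xi(\X)=0$, $\xi(\Y)\in[1/2,3/2]$ and $\zeta(\X),\zeta(\Y)\le4$. Moreover, $\sqrt\zeta$ is $(2/r)$-Lipschitz and $\|\nabla\xi\|=\sqrt\zeta/r$. It follows that
\begin{equation}\label{eq:growth}
 |\xi(\Z)|+\zeta(\Z)\lesssim1+\dist(\Z,\X)^2/r^2.
\end{equation}
It also follows that $g=re^{-\zeta}\sin\xi$ is $O(1)$-Lipschitz, with $|g|\le r$, $g(\X)=0$ and $g(\Y)\gtrsim r$.

\emph{Step 2: localization.} For each of the at most $n^4$ values of $r$, the kernel $\exp(-\|\Phi(\Z)-\Phi(\X)\|^2/r^2)$ is a Gram matrix of at most $(n+1)^{2n}$ unit vectors, indexed by the orbits. The Johnson--Lindenstrauss lemma and a small affine adjustment give a matrix of rank $n^{O(1)}$, with entries in $[0,1]$, that approximates it entrywise within $n^{-2}$. Let $\mathcal F$ be the span of all columns of these matrices, the constant functions, and the functions that count the points of $\Z$ at each grid position. This space has dimension $n^{O(1)}$ and does not depend on $\X,\Y$. It contains $\xi$ and $\zeta$.

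Let $\lambda\in\mathcal F$ be the column belonging to $\X$ and $r$. It is $O(1/r)$-Lipschitz and $\lambda(\Y)\ge0.3$. If $\lambda(\Z)\ge0.1$, then $\dist(\Z,\X)\le2Kr$.

Let $\chi_L$ be the Bernstein polynomial of degree $L$ of the function $\max(t-0.2,0)$. It is $1$-Lipschitz on $[0,1]$ and takes values in $[0,1]$ there. It is at least $0.1$ on $[0.3,1]$ by convexity, and at most $e^{-L/50}$ on $[0,0.1]$ by Hoeffding's inequality. Thus $g\,\chi_L(\lambda)$ is $O(1)$-Lipschitz, vanishes at $\X$, and is $\gtrsim r$ at $\Y$.

\emph{Step 3: polynomial approximation.} Obtain $\tilde g$ from $g=r\operatorname{Im}e^{-\zeta+\ii\xi}$ by replacing the exponential with its Taylor polynomial of degree $L'$. Since $\zeta\ge0$,
\[
 |g-\tilde g|\le r\,\frac{(|\xi|+\zeta)^{L'+1}}{(L'+1)!}.
\]
Where $\lambda\ge0.1$, \eqref{eq:growth} gives $|\xi|+\zeta\lesssim K^2$. A suitable $L'=O(K^2+\log n)$ makes the error at most $n^{-2}$ there. On the rest of $\cG_n$ the error is at most $n^{O(L')}$, so a suitable $L=O(L'\log n)$ gives $|g-\tilde g|\,\chi_L(\lambda)\le n^{-2}$ everywhere.

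The function $f_{\X,\Y}=\tilde g\,\chi_L(\lambda)$ therefore has the required Lipschitz and separation properties. It is a polynomial of degree at most $L+L'$ in the elements of $\mathcal F$. The space of such polynomials has dimension $n^{O(L+L')}=\exp(O(K^2\log^3n))$.
\end{proof}

\section{Conclusions}

For every $1<p\le2$, small distortion and small embedding dimension are incompatible requirements for planar point clouds, whichever norm is placed on the features. Short sketches fail as well, whichever decoder is used. Both statements are false at $p=1$, where the Wasserstein distance comes from a norm.

Several questions remain. We have not proved an upper bound that matches Theorem~\ref{thm:norm}. By \eqref{eq:sandwich}, a planar Euclidean embedding of distortion $\exp(O(\sqrt{\log n}))$ would give one for $p=2$, up to the constant in the inner exponent. Our construction uses only series-parallel networks, and the richer networks available for $d\ge3$ may give a larger bound. Finally, our constant $c$ tends to zero as $p\to1$, and we do not know the width of the transition at $p=1$.

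\end{document}
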